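# Inference on two-sample covariance difference for large-scale functional data after choosing the truncation level

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bootstrap confidence region of Xue, Xue and Zhang (2025) is justified for a deterministic truncation level, but is computed at the level that minimizes the maximum absolute deviation between fitted and raw curves. We ask which loss criteria can be used in this way without correction. Suppose that one of $S$ predetermined candidates is chosen by minimizing a nondecreasing function of the losses of the $k$ worst-fitted among $n$ independent subjects. We show that replacing, on average, at most $12\{(k+\log S)\log S\}^{1/2}$ subjects yields a sample that has the original law and is exactly independent of the choice. This order is optimal when $S$ is large and $\log S\le n$. Consequently, under the balance, growth, sub-Gaussian and non-degeneracy conditions of the fixed-level theory, the region remains asymptotically exact after selection by maximum absolute deviation. With polynomially many scores and candidates, the same holds whenever $k\log S=o(n/\log^3n)$. In contrast, if $k\log S/n\to\infty$ and $\log^9S=o(n)$, every unpenalized criterion that is strictly increasing in the $k$ largest deviations drives the size to one in some model satisfying those conditions. This includes the $\ell_q$ norm across subjects for every finite $q$.

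*Key words and phrases:* Functional data; Covariance function; Post-selection inference; Transportation inequality; Multiplier bootstrap.

## 1. Introduction

Functional data are usually reduced to finitely many basis coefficients, or scores, before inference is made. In electroencephalography, for instance, each subject contributes one curve per electrode, and differences in connectivity between two groups appear in the covariances of the scores. Large covariance matrices can be compared through the largest standardized difference of their entries (Cai et al., 2013; Chang et al., 2017). Xue, Xue and Zhang (2025), hereafter XXZ, developed this idea into a confidence region for large-scale functional data that requires no decay of the eigenvalues.

However, the theory of XXZ treats the truncation level as deterministic, whereas their procedure selects it from the same curves by minimizing a Chebyshev distance. The distinction matters for a studentized maximum, because every added score enters on the same scale, however small its variance. XXZ mention other norms as a topic for future work. This raises a prior question: why should the level survive the selection at all, and does the answer depend on the norm?

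Selection generally invalidates classical inference (Leeb and Pötscher, 2005). The usual remedies widen the region (Berk et al., 2013), condition on the selection event (Lee et al., 2016), or randomize the selection (Zrnic and Jordan, 2023). Another line of work bounds the damage by the information that the choice carries about the data (Russo and Zou, 2020; Banerjee, 2026), or by transportation distances (Raginsky et al., 2016; Lopez and Jog, 2018). Information bounds cannot justify the Chebyshev criterion, whose choice among $S$ candidates may carry the full information $\log S$. Likewise, the inequality of Marton (1986) shows that any such choice can be made independent of the sample by replacing $(n\log S/2)^{1/2}$ subjects on average. Replacing that many subjects can move a standardized mean by a non-negligible amount.

Our main finding is that the effect of selection is governed by the number $k$ of subjects that the criterion examines. There are three results. The first replaces $n$ in Marton's bound by $k+\log S$, up to a constant, for nondecreasing criteria based on the $k$ largest losses. It needs no moment condition and no gap between the candidates. For the Chebyshev criterion, of order $\log S$ subjects suffice. The second shows that the procedure of XXZ is asymptotically exact as implemented, under their own conditions, and extends this to growing $k$. The third shows that a restriction on $k$ is necessary: replacing the maximum over subjects by any $\ell_q$ norm with $q<\infty$ can make the size tend to one.

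Several ingredients have a history. For finitely many fixed candidates, the phenomenon is related to the asymptotic independence of sums and maxima (Chow and Teugels, 1978). That a new observation rarely changes a minimax solution underlies Occam bounds (Blumer et al., 1987) and scenario optimization (Calafiore and Campi, 2005). Leave-one-out stability has been used to control both bias (Bousquet and Elisseeff, 2002) and limit laws (Austern and Zhou, 2020). A direct stability argument costs order $k+\log S$ here. We reach the optimal order by balancing the probabilities that a subject is badly fitted by the full-sample choice and by the leave-one-out choice. To our knowledge, the resulting inequality and the transition in $k$ are new.

Section 2 introduces the notation and presents Theorems 1–3. Section 3 applies them to specific criteria, and Section 4 discusses their limitations. The auxiliary lemmas and all proofs are in the Supplementary Material at the end.

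## 2. Inference on the covariance difference after selection

Let $Z=(Z_1,\dots,Z_n)$ list the records of $n=n_1+n_2$ independent subjects. The first $n_1$ are identically distributed and form group $g=1$, and the others are identically distributed and form group $g=2$. A record consists of the subject's $p$ curves $Z_{i1},\dots,Z_{ip}$ and their raw observations, and takes values in a Polish space. All laws may depend on $n$.

There are $S\ge2$ predetermined candidates. Candidate $s$ assigns to subject $i$ a loss $D_s(Z_i)\ge0$, where $D_s$ is a fixed measurable function. The loss used by XXZ is

$$D_s(Z_i)=\max_{j\le p}\max_l\big|Z_{ij}(t_l)-\hat Z^{(s)}_{ij}(t_l)\big|,\tag{2.1}$$

where $\hat Z^{(s)}_{ij}$ is the fit in a predetermined basis and the $t_l$ are the grid points. Write $D_{s,(1)}\ge\dots\ge D_{s,(n)}$ for the ordered losses.

For $1\le k\le n$, we call a selection rule $\hat s$ **$k$-extremal** if it is the smallest minimizer of

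$$L_s=F_s(D_{s,(1)},\dots,D_{s,(k)}),\tag{2.2}$$

where each $F_s$ is a fixed measurable function, nondecreasing in every argument. Penalties are allowed, since $F_s$ may depend on $s$. The Chebyshev criterion $L_s=D_{s,(1)}$ has $k=1$. Put

$$\rho=\{(k+\log S)\log S\}^{1/2},\qquad d_H(z,z')=\#\{i:z_i\ne z_i'\}.$$

**Theorem 1.** *(i) For every $k$-extremal rule there is, on an enlarged probability space, a sample $Z^*$ that has the same law as $Z$, is independent of $\hat s=\hat s(Z)$, and satisfies*
$$E\,d_H(Z,Z^*)\le12\rho .$$

*(ii) If $72\le\log S\le n$, there are a law and losses such that, when $L_s$ is the sum of the $k$ largest losses, every sample $Z^*$ with the law of $Z$ and independent of $\hat s$ satisfies $E\,d_H(Z,Z^*)\ge\rho/13$.*

Relative to $Z^*$, the choice $\hat s$ behaves as if it came from an independent pilot study. The sample $Z^*$ is only a device for the analysis and is never computed.

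We now describe the confidence region. Let $\theta_{i1},\dots,\theta_{iN}$ be a pool of scores, each a fixed measurable function of $Z_i$. Candidate $s$ uses a nonempty subset $I_s\subset\{1,\dots,N\}$. For truncation levels up to $\bar s$ in one basis, $N=p\bar s$ and $S\le\bar s$. Bases that change with the level, such as splines, are covered with $N\le p\bar s^2$.

Let $\sigma_{g,ab}$ be the covariance of scores $a$ and $b$ in group $g$, and let $\Delta^0=(\sigma_{1,ab}-\sigma_{2,ab})_{a,b\le N}$. Denote the sample means by $\bar\theta_{g,a}$ and the sample covariances, with divisor $n_g$, by $\hat\sigma_{g,ab}$. Define $w_{ab}\in\mathbb R^n$ to have the entry

$$(-1)^{g-1}n_g^{-1}\{(\theta_{ia}-\bar\theta_{g,a})(\theta_{ib}-\bar\theta_{g,b})-\hat\sigma_{g,ab}\}$$

for subject $i$ in group $g$. With $e\sim N(0,I_n)$ independent of the data, the statistic of XXZ and its bootstrap version are

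$$G_s(\Delta)=\max_{a,b\in I_s}\frac{|\hat\sigma_{1,ab}-\hat\sigma_{2,ab}-\Delta_{ab}|}{\|w_{ab}\|},\qquad G_{e,s}=\max_{a,b\in I_s}\frac{|\langle e,w_{ab}\rangle|}{\|w_{ab}\|}.$$

They may be defined arbitrarily if a denominator vanishes, an event whose probability tends to zero below. Let $P_e$ denote probability over $e$ alone. Let $c_s(\alpha)$ be the $(1-\alpha)$-quantile of $G_{e,s}$ under $P_e$, and let $\pi_s(\Delta)=P_e\{G_{e,s}\ge G_s(\Delta)\}$ be the bootstrap $p$-value. The confidence region is

$$CR_{s,1-\alpha}=\{\Delta:G_s(\Delta)\le c_s(\alpha)\}=\{\Delta:\pi_s(\Delta)\ge\alpha\}.$$

Equality of the covariance functions is rejected when $0\notin CR_{\hat s,1-\alpha}$.

Write $\ell=\log(nN)$, and let $\zeta_{ia}$ be $\theta_{ia}$ standardized to mean zero and variance one. The conditions of XXZ, imposed on the pool, are as follows, with constants that do not depend on $n$.

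**(A1).** $n_1/n\in(c_1,c_2)$ for some $0<c_1<c_2<1$.

**(A2).** $\ell^9/n\to0$.

**(A3).** $E\exp(K_1\zeta_{ia}^2)\le K_2$ for all $i,a$, for some $K_1,K_2>0$.

**(A4).** $\operatorname{var}(\zeta_{ia}^{\tau_1}\zeta_{ib}^{\tau_2})\ge c_0>0$ for all $i,a,b$ and $\tau_1,\tau_2\in\{1,2\}$.

Theorem 1 of XXZ states that, under these conditions, the coverage error for a deterministic sequence of score vectors tends to zero uniformly in $\alpha$. Applying it to the worst candidate at each $n$ gives

$$u_n:=\max_{s}\sup_{\alpha\in(0,1)}\big|P(\Delta^0\in CR_{s,1-\alpha})-(1-\alpha)\big|\to0.\tag{2.3}$$

**Theorem 2.** *Suppose that (A1)–(A4) hold, that $\hat s$ is $k$-extremal, and that*

**(B).** $(k+\log S)(\log S)\,\ell\log^2n=o(n)$.

*Let $\pi_s^*$ be the $p$-value computed from the sample $Z^*$ of Theorem 1(i). Then $\sup_\Delta|\pi_{\hat s}(\Delta)-\pi^*_{\hat s}(\Delta)|\to0$ in probability, and*

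$$E\sup_{\alpha\in(0,1)}\big|P(\Delta^0\in CR_{\hat s,1-\alpha}\mid\hat s)-(1-\alpha)\big|\to0 .$$

For $k=1$ and $S\le N$, the left side of (B) is $O(\ell^5)$, so (B) follows from (A2). Thus selection by the Chebyshev criterion needs no additional assumption, even in exponentially growing dimension. The first conclusion also holds at $\Delta=0$ under alternatives. Hence the test has the power it would have with an independently chosen truncation level, up to vanishing errors in the level and the power.

The next theorem shows that (B) cannot be dropped.

**Theorem 3.** *Fix $\alpha\in(0,1)$, and let $n\to\infty$ through even integers. Suppose that $k=k_n\le n$ and $S=S_n$ satisfy*
$$k\log S/n\to\infty,\qquad \log^9S/n\to0 .$$
*In (2.2), let every $F_s$ equal one function, which may depend on $n$ and is strictly increasing in each argument. Use the loss (2.1) on any finite grid in $[0,1]$ containing $0$, with the fitted curves given by partial sums in the cosine basis.*

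*Then there are two populations with $p=1$ and $n_1=n_2$, and a set of at most $S$ truncation levels, such that (A1)–(A4) hold, the populations have the same mean and covariance functions, and*
$$P(0\notin CR_{\hat s,1-\alpha})\to1 .$$

When $N$ and $S$ grow at most polynomially in $n$, Theorems 2 and 3 locate the transition up to a factor $\log^3n$. Selection is harmless if $k\log S=o(n/\log^3n)$, and it can destroy the level if $k\log S/n\to\infty$.

## 3. Examples of loss criteria

Throughout this section, (A1)–(A4) are assumed. In the first two examples, the candidates are truncation levels common to all curves.

**The norm within a subject is irrelevant.** The criterion $\max_iD_s(Z_i)+\mathrm{pen}(s)$, with a deterministic penalty, is $1$-extremal for every loss $D_s$. Theorem 2 therefore covers the residual sum of squares of the worst-fitted subject as well as (2.1).

**A few outliers may be ignored.** Let $D_s$ be the fraction of a subject's sum of squares left unexplained by $s$ terms. Choose the smallest $s$ for which at most $k-1$ subjects have $D_s>0.05$. This rule minimizes $s+\bar s\,1\{D_{s,(k)}>0.05\}$, so it is covered whenever $k\ell^2\log^2n=o(n)$.

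**Each curve may have its own level.** Choosing a vector of $p$ truncation levels by a $1$-extremal criterion gives $S=\bar s^{\,p}$. This is covered if $(p\log\bar s)^2\ell\log^2n=o(n)$.

**The norm across subjects matters.** For $1\le q<\infty$, the criterion $\{\sum_iD_s(Z_i)^q\}^{1/q}$ with the loss (2.1) falls under Theorem 3 with $k=n$. The exponent $q$ may grow arbitrarily fast, and $S$ may grow arbitrarily slowly. Among the $\ell_q$ norms across subjects, only $q=\infty$ is valid throughout (A1)–(A4).

## 4. Discussion

The factor $\ell\log^2n$ separating Theorems 2 and 3 remains open, and it is not merely logarithmic when $N$ grows exponentially. Our results also require each loss to depend on one subject only, which excludes estimated eigenfunctions. Finally, Theorem 3 is a worst-case statement. Its populations are constructed for the purpose and differ in their third moments, so it does not say that averaged criteria fail on typical data. We have not carried out a numerical study.

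## Supplementary Material

Standard exponential inequalities are used as in Boucheron et al. (2013). A function of the sample is called *Lipschitz* if it is measurable and changes by at most one when one record is changed.

### S1. Auxiliary lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $\hat s$ be $k$-extremal, with the ordered losses padded by zeros if $k>n$. If $h_1,\dots,h_S$ are Lipschitz and $Eh_s(Z)=0$, then $Eh_{\hat s}(Z)\le6\rho$.*

*Proof.* Put $m=2(k+\log S)$ and $\kappa=\min(1,m/n)$. Append to each record an independent uniform variable $V_i$, which $h_s$ and $\hat s$ ignore. Define

$$R_s(Z_i)=P(D_s>x)+V_iP(D_s=x)\quad\text{at }x=D_s(Z_i).$$

Then $R_s(Z_i)$ is uniform on $(0,1)$, and $R_s(Z_j)<R_s(Z_i)$ implies $D_s(Z_j)\ge D_s(Z_i)$. Let $B_s=\{R_s\le\kappa\}$ and $M_s=\#\{i:Z_i\in B_s\}$, so that $M_s\sim\mathrm{Bin}(n,\kappa)$. Assume first that $\kappa<1$.

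*Step 1: subjects outside $B_s$.* Draw $\tilde Z^s_1,\dots,\tilde Z^s_n$ from $P(\cdot\mid B_s^c)$, independently of everything else. Form $Z^{s,i}$ from $Z$ by replacing $Z_j$ with $\tilde Z_j^s$ for every $j\le i$ with $Z_j\notin B_s$. This replacement preserves the law of each record. Hence the increments

$$\delta_i(s)=h_s(Z^{s,i-1})-h_s(Z^{s,i})$$

satisfy $|\delta_i(s)|\le1\{Z_i\notin B_s\}$ and $E\{\delta_i(s)\mid Z_j,\ j\ne i\}=0$.

Let $\hat s_i$ be the choice made after resetting all losses of subject $i$ to zero. It does not depend on $Z_i$, so $E\delta_i(\hat s_i)=0$. Put

$$J_i=1\{\hat s\ne\hat s_i\},\qquad a_i=1\{Z_i\notin B_{\hat s}\},\qquad b_i=1\{Z_i\notin B_{\hat s_i}\}.$$

Since $a_i=b_i$ when $J_i=0$,

$$E\delta_i(\hat s)=E\{\delta_i(\hat s)-\delta_i(\hat s_i)\}\le EJ_i(a_i+b_i)=E(a_i-b_i)+2EJ_ib_i.\tag{S.1}$$

Now $Eb_i=1-\kappa$, and the lower tail of $M_s$ is sub-Gaussian with variance factor $m$. Therefore

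$$\sum_iE(a_i-b_i)=E(m-M_{\hat s})\le E\max_s(m-M_s)\le(2m\log S)^{1/2}.\tag{S.2}$$

Suppose that subject $i$ does not have one of the $k$ smallest values of $R_{\hat s_i}$. Then at least $k$ other subjects have a loss under $\hat s_i$ at least as large as its own. Restoring the losses of subject $i$ leaves the criterion at $\hat s_i$ unchanged and cannot lower it at any other candidate. Thus $\hat s=\hat s_i$.

For each $s$, at most $(k-M_s)_+$ of the subjects with the $k$ smallest values of $R_s$ lie outside $B_s$. Using $x_+\le e^{x-1}$ and $Ee^{-M_s}\le e^{-m/2}$, we obtain

$$\sum_iEJ_ib_i\le\sum_sE(k-M_s)_+\le Se^{k-1-m/2}=e^{-1}.\tag{S.3}$$

Summing (S.1) over $i$ gives

$$Eh_{\hat s}(Z)\le Ef_{\hat s}(Z)+(2m\log S)^{1/2}+2/e,\qquad f_s(Z)=E\{h_s(Z^{s,n})\mid Z\}.\tag{S.4}$$

If $\kappa=1$, then (S.4) holds trivially with $f_s=h_s$.

*Step 2: subjects inside $B_s$.* The function $f_s$ is Lipschitz, has mean zero, and does not change when a record moves within $B_s^c$. Given the past, each increment of its Doob martingale is therefore bounded by one and has variance at most $\kappa$. For $0<\lambda\le1$, it follows that

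$$Ee^{\lambda f_s}\le\exp\{n\kappa(e^\lambda-1-\lambda)\}\le e^{m\lambda^2}.$$

Taking $\lambda=(\log S/m)^{1/2}$ yields $E\max_sf_s\le2(m\log S)^{1/2}$. Since $m\log S=2\rho^2$ and $\rho>1$, the right side of (S.4) is at most $(2\sqrt2+2)\rho+2/e\le6\rho$. ∎

**Lemma 2.** *Let $\xi$ be the minimum of $S$ independent $\mathrm{Bin}(K,\kappa)$ variables, where $\kappa\le1/2$. Put $m=K\kappa$ and $t=(m\log S)^{1/2}/6$. If $72\le\log S\le9m$, then $P(\xi>m-t)\le e^{-\sqrt S}$.*

*Proof.* The assumptions give $(2m)^{1/2}\le t\le m/2$. Let $P_0=\mathrm{Bin}(K,\kappa)$, $Q=\mathrm{Bin}\{K,(m-2t)/K\}$ and $A=[0,m-t]$. Chebyshev's inequality gives $Q(A)\ge1/2$. Bounding the Bernoulli Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(Q\|P_0)\le8t^2/m$.

By data processing, $Q(A)\log\{1/P_0(A)\}\le\mathrm{KL}(Q\|P_0)+\log2$. Hence $P_0(A)\ge\exp(-17t^2/m)\ge S^{-1/2}$, and the claim follows by independence. ∎

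**Lemma 3.** *Let $k\le n$, $\kappa=k/(2n)$, $k\log S/n\to\infty$ and $\log^2S=o(n)$. Let $\xi$ and $\xi'$ be independent minima of $S$ independent $\mathrm{Bin}(K,\kappa)$ and $\mathrm{Bin}(K',\kappa)$ variables, respectively. For fixed $\delta>0$,*
$$P\{\xi<\min(\xi',k)\}\to1$$
*uniformly over $K,K'\in[n/5,n/3]$ with $K'-K\ge\delta\sqrt n$.*

*Proof.* Take $m$ and $t$ as in Lemma 2. Then $k/10\le m\le k/6$, $\log S\to\infty$ and $\log S=o(m)$. Lemma 2 gives $P(\xi\le m-t)\to1$, and Chernoff's bound gives $P(\xi'<m/2)\le Se^{-m/8}\to0$.

Let $f$ and $f'$ be the two binomial mass functions. For integers $x\in[m/2,m-t]$,

$$\frac{f'(x)}{f(x)}=\prod_{j=K+1}^{K'}\Big(1-\frac{\kappa j-x}{j-x}\Big)\le\beta:=e^{-(K'-K)t/K'},\qquad \frac{f(x)}{f(x-1)}=\frac{\kappa(K-x+1)}{(1-\kappa)x}\le4 .$$

Here $\beta\to0$, because $(K'-K)t/K'\ge(\delta/2)\{k\log S/(10n)\}^{1/2}$. Summing over these $x$,

$$P(m/2\le\xi'\le\xi\le m-t)\le\sum_xSf'(x)P(\xi\ge x)\le4\beta\sum_xSf(x-1)P\{\mathrm{Bin}(K,\kappa)>x-1\}^{S-1}.$$

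The last sum is at most the probability that the minimum $\xi$ is attained exactly once. The whole expression is thus at most $4\beta$. ∎

### S2. Proofs of the theorems

**Proof of Theorem 1.** (i) Write $Z=(X,Y)$ for the two groups. Let $h_1,\dots,h_S$ be Lipschitz with mean zero, and put $\bar h_s(Y)=E\{h_s(X,Y)\mid Y\}$. Given either group, $\hat s$ is a $k$-extremal rule in the other. Apply Lemma 1 to $h_s-\bar h_s$ given $Y$, and then to $\bar h_s$ given $X$. This yields

$$Eh_{\hat s}(Z)\le12\rho.\tag{S.5}$$

Let $\mu$ be the law of $Z$, and let $\mu_s$ be its law given $\hat s=s$. The metric $d_H$ is bounded and lower semicontinuous on a Polish space. By the Kantorovich–Rubinstein theorem (Villani, 2003, Theorems 1.3 and 1.14), there is a coupling of $\mu_s$ and $\mu$ whose expected $d_H$ equals $\sup_h\int h\,d\mu_s$, the supremum being over Lipschitz $h$ with $\int h\,d\mu=0$.

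On $\{\hat s=s\}$, draw $Z^*$ given $Z$ from this coupling. Its conditional law given $\hat s$ is always $\mu$, so it is independent of $\hat s$. The functions $h_s$ in (S.5) can be chosen separately for each $s$, whence $E\,d_H(Z,Z^*)\le12\rho$.

(ii) Let the losses $D_s(Z_i)$ be independent Bernoulli$(m/n)$ variables, and put $M_s=\sum_iD_s(Z_i)$. The criterion is then $\min(M_s,k)$. We choose $m\le\rho^2$ in two cases.

If $k\ge\log S$, take $m=k/2$. By Lemma 2, $M_{\hat s}\le m-\rho/12$ with probability at least $1-e^{-\sqrt S}$.

If $k<\log S$, take $m=(\log S)/4\ge\rho/12$. Then $P(M_s=0)\ge e^{-2m}=S^{-1/2}$, so $M_{\hat s}=0\le m-\rho/12$ with probability at least $1-e^{-\sqrt S}$.

On the exceptional event, use the Cauchy–Schwarz inequality and $E\sum_s(M_s-m)^2\le Sm$. In both cases,

$$E(m-M_{\hat s})\ge\frac\rho{12}(1-e^{-\sqrt S})-\rho\sqrt S\,e^{-\sqrt S/2}\ge\frac\rho{13}.$$

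Each $M_s$ is Lipschitz, and independence gives $EM_{\hat s}(Z^*)=m$. Hence $E\,d_H(Z,Z^*)\ge E(m-M_{\hat s})$. ∎

**Proof of Theorem 2.** Below, $c$ and $C$ are positive constants depending only on those in (A1), (A3) and (A4). A star marks quantities computed from $Z^*$. By (B), we can choose integers $r$ with $r/\rho\to\infty$ and $r^2\ell\log^2n=o(n)$. Markov's inequality gives $P\{d_H(Z,Z^*)>r\}\to0$.

*Step 1: a common good event.* Put $Q_{i,ab}=\zeta_{ia}\zeta_{ib}-E\zeta_{ia}\zeta_{ib}$, and let a bar denote an average within a group. With probability tending to one, the following hold for all $a,b$, all subjects and both groups:

$$|\zeta_{ia}|\le C\sqrt\ell,\qquad|\bar\zeta_a|+|\bar Q_{ab}|\le C\sqrt{\ell/n},\qquad\overline{Q_{ab}^2}\ge c_0/2,\tag{S.6}$$

$$\sum_{i\in J}\zeta_{ia}^2\le C(r\log n+\ell)\quad\text{for all }J\text{ with }|J|\le r.\tag{S.7}$$

The first two bounds follow from (A3), Bernstein's inequality and a union bound. The third follows from the lower-tail inequality for sums of nonnegative variables, since $EQ_{i,ab}^2\ge c_0$ and $EQ_{i,ab}^4\le C$. For (S.7), a set of size $r$ satisfies $P(\sum_{i\in J}\zeta_{ia}^2>x)\le K_2^re^{-K_1x}$, and there are at most $Nn^r$ pairs $(a,J)$.

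Since $Z^*$ has the law of $Z$, we may work on the event that both samples satisfy (S.6)–(S.7) and differ in at most $r$ records.

*Step 2: perturbation of the statistic.* Fix $a,b$, and put $\lambda_g=(\sigma_{g,aa}\sigma_{g,bb})^{1/2}$ and $\lambda=\max(\lambda_1,\lambda_2)$. Let $v\in\mathbb R^n$ have entries $(-1)^{g-1}\lambda_gQ_{i,ab}/n_g$. Up to sign, the $i$th entry of $w_{ab}-v$ is

$$\lambda_gn_g^{-1}\big(2\bar\zeta_a\bar\zeta_b-\bar\zeta_a\zeta_{ib}-\bar\zeta_b\zeta_{ia}-\bar Q_{ab}\big).$$

Thus (S.6) gives

$$\|w_{ab}-v\|\le C\lambda\ell/n,\qquad\|v-v^*\|\le C\lambda\ell\sqrt r/n,\qquad\|v\|\ge c\lambda/\sqrt n,$$

and the first and third bounds also hold for the starred sample. Moreover, (S.6)–(S.7) give $|\hat\sigma_{g,ab}-\hat\sigma^*_{g,ab}|\le C\lambda(r\log n+\ell)/n$. Define

$$\tau=C\ell\sqrt{r/n},\qquad\varepsilon=C(r\log n+\ell)/\sqrt n .$$

Eventually $r\le(n/\ell)^{1/2}$, so $\tau\ell\le C(\ell^7/n)^{1/4}\to0$. Also $\varepsilon\sqrt\ell\to0$. For large $n$, the preceding bounds imply $\|w_{ab}-w_{ab}^*\|\le\tau\|w_{ab}^*\|$ and

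$$|G_s(\Delta)-G_s^*(\Delta)|\le\varepsilon+2\tau G^*_s(\Delta)\quad\text{for all }s,\Delta.\tag{S.8}$$

*Step 3: perturbation of the bootstrap.* The unit vectors in the directions of $w_{ab}$ and $w^*_{ab}$ differ by at most $2\tau$. Using the same multipliers for both samples, a Gaussian union bound gives

$$P_e(|G_{e,s}-G_{e,s}^*|>C\tau\sqrt\ell)\le1/n.\tag{S.9}$$

Similarly, each of $G_{e,s}$ and $G^*_{e,s}$ exceeds $3\sqrt\ell$ with $P_e$-probability at most $1/n$.

If $G_s^*(\Delta)\ge8\sqrt\ell$, then (S.8) shows that both $p$-values are at most $1/n$. Otherwise, (S.8)–(S.9) give

$$|\pi_s(\Delta)-\pi_s^*(\Delta)|\le1/n+\sup_xP_e(|G_{e,s}^*-x|\le\varepsilon+C\tau\sqrt\ell).$$

A maximum of $d\ge2$ jointly Gaussian standard normal variables lies in any given interval of length $y$ with probability at most $Cy\sqrt{\log d}$ (Chernozhukov et al., 2015, Theorem 3). Here $d\le2N^2$. The last display is therefore at most $1/n+C(\varepsilon\sqrt\ell+\tau\ell)$, which tends to zero uniformly in $s$ and $\Delta$. This proves the first assertion.

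*Step 4: coverage.* Choose $\delta_n\to0$ such that the event $\mathcal E=\{|\pi_{\hat s}(\Delta^0)-\pi^*_{\hat s}(\Delta^0)|>\delta_n\}$ has probability tending to zero. Given $\hat s$, the sample $Z^*$ has the law of $Z$. Applying (2.3) at the levels $\alpha\pm\delta_n$, with trivial bounds outside $(0,1)$, we obtain

$$\sup_\alpha\big|P\{\pi_{\hat s}(\Delta^0)\ge\alpha\mid\hat s\}-(1-\alpha)\big|\le\delta_n+u_n+P(\mathcal E\mid\hat s).$$

Taking expectations completes the proof. ∎

**Proof of Theorem 3.** Fix an integer $d\ge2$, and round $S$ down to a multiple of $d(d-1)$. For $2\le b\le d$, put $J_b=1+b(b-1)/2$, and define $z_b$ by $P(|N(0,1)|\le z_b)^{J_b}=1-\alpha$.

*Step 1: the populations.* Each subject carries the following independent variables: $\omega\sim\mathrm{Bernoulli}(1/2)$, uniform signs $R_1,\dots,R_d$, a uniform variable $V$ on $(0,1)$, and $\epsilon_1,\dots,\epsilon_S\sim\mathrm{Bernoulli}(\kappa)$ with $\kappa=k/(2n)$. Put $U_a=\omega R_a$. Let $\gamma=1$ in group 1 and $\gamma=-1$ in group 2.

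A *label* is a triple $\lambda=(a,b,v)$ with $1\le a<b\le d$ and $v=\pm1$. Associate with it the event

$$A_\lambda=\{\gamma U_aU_b=-v\}\cup\{\omega=0,\ V\le z_b/\sqrt{2n}\}.$$

Split $\{1,\dots,S\}$ into $d(d-1)$ equal consecutive blocks, one for each label, ordered so that $b$ is nondecreasing. Write $\lambda(s)$ and $b(s)$ for the label of $s$ and its second entry. Put $H_s=\epsilon_s1_{A_{\lambda(s)}}$, with $H_0=H_{S+1}=0$ and $b(S+1)=d$.

Let $\phi_1=1$ and $\phi_\nu(t)=\sqrt2\cos\{(\nu-1)\pi t\}$ for $\nu\ge2$. The subject's curve is $\sum_{\nu\le2S+6}\theta_\nu\phi_\nu$, where $\theta_1=\theta_2=U_1$, $\theta_{2S+5}=\theta_{2S+6}=\Lambda$, and

$$\theta_{2s+1}=U_{b(s)}+\eta(H_{s-1}-H_s),\qquad\theta_{2s+2}=-U_{b(s)},\qquad1\le s\le S+1 .$$

The constants $\Lambda>0$ and $\eta\in(0,1]$ are chosen below. Candidate $s\le S$ is truncation after $2s+2$ terms.

The products $R_aR_b$ with $a<b$ are pairwise independent uniform signs. Hence $EH_s$ and $EH_sH_{s'}$ do not depend on $\gamma$. Also $EU_aH_s=0$, by reversing all the signs $R_1,\dots,R_d$. The two groups therefore have the same mean and covariance functions.

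*Step 2: the criterion.* On $[0,1]$, the function $|\phi_{2S+5}+\phi_{2S+6}|$ attains its maximum only at $0$. The grid is finite and the other coefficients are bounded. For large enough $\Lambda$, the maximum in (2.1) is thus always attained at $0$, where the residual telescopes to

$$D_s=\sqrt2\,(2\Lambda+\eta H_s).$$

Consequently, $L_s$ is a strictly increasing function of $\min(M_s,k)$, where $M_s=\sum_iH_{is}$. In particular, $\hat s$ does not depend on $\eta$.

*Step 3: the test.* At $\eta=0$, candidate $s$ uses the scores $U_1,\dots,U_{b(s)}$, up to signs and repetitions. For fixed $n$, the variables $(\omega,R,H)$ of all the subjects take finitely many values. Whenever the studentizers at $\eta=0$ are positive, $G_s(0)$ and $c_s(\alpha)$ are continuous at $\eta=0$. Choose $\eta=\eta_n>0$ so small that, for all such outcomes and all $s$, both differ from their values at $\eta=0$ by at most $1/n$.

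The variables $\sqrt2U_a$ are standardized and bounded, and satisfy (A4) with $c_0=1$. After decreasing $\eta_n$, conditions (A3)–(A4) thus hold with absolute constants. Conditions (A1)–(A2) hold because $n_1=n_2$ and $N=2S+2$.

Let $T_{ab}$ be the studentized covariance difference for $(U_a,U_b)$. For $a<b$,

$$T_{ab}=(2/n)^{1/2}\sum_i\gamma_iU_{ia}U_{ib}+o_P(1).$$

The diagonal statistics $T_{aa}$ agree up to $o_P(1)$, since $U_a^2=\omega$. The variables $\omega$ and $U_aU_b$, $a<b$, are uncorrelated. Hence $T_{11}$ and the $T_{ab}$, $a<b$, converge jointly to independent standard normals. By the law of large numbers, the bootstrap correlations converge to the corresponding limits. It follows that

$$\max_s|c_s(\alpha)-z_{b(s)}|\to0\quad\text{in probability}.\tag{S.10}$$

*Step 4: the selected candidate.* Let $K_\lambda$ count the subjects for whom $A_\lambda$ occurs. The two parts of $A_\lambda$ are disjoint. The first occurs $\frac12\sum_i(\omega_i-v\gamma_iU_{ia}U_{ib})$ times. The count of the second has mean $z_b\sqrt{n/8}$ and variance $O(\sqrt n)$. Therefore

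$$K_\lambda=\tfrac12\sum_i\omega_i+\sqrt{n/8}\,\{z_b-vT_{ab}+o_P(1)\}.\tag{S.11}$$

The limits of the variables $z_b-vT_{ab}$ are almost surely distinct. By taking $\delta$ small, we can thus ensure, with limiting probability arbitrarily close to one, that all $K_\lambda$ lie in $[n/5,n/3]$ and are at least $\delta\sqrt n$ apart.

Given everything except the variables $\epsilon$, the $M_s$ are independent $\mathrm{Bin}(K_{\lambda(s)},\kappa)$ variables. Apply Lemma 3, with the block size in place of $S$, to the block with the smallest $K_\lambda$ and each other block. Together with (S.11), this shows that, with probability tending to one, the label of $\hat s$ minimizes $z_b-vT_{ab}$.

If this minimum is negative, the selected candidate contains a pair with $|T_{ab}|>z_{b(\hat s)}$. The limiting law of the minimum has no atom at zero, so (S.10) gives

$$\liminf_nP(0\notin CR_{\hat s,1-\alpha})\ge1-\prod_{b=2}^dP(|N(0,1)|\le z_b)^{b-1}=1-(1-\alpha)^{\sum_{b=2}^d(b-1)/J_b}.$$

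The exponent diverges as $d\to\infty$, and the constants in (A3)–(A4) do not depend on $d$. Letting $d=d_n\to\infty$ sufficiently slowly completes the proof. ∎

## References

Austern, M. and W. Zhou (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Banerjee, S. (2026). A leakage bound for confidence sets after black-box selection. arXiv:2604.26706.

Berk, R., L. Brown, A. Buja, K. Zhang, and L. Zhao (2013). Valid post-selection inference. *The Annals of Statistics 41*, 802–837.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1987). Occam's razor. *Information Processing Letters 24*, 377–380.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research 2*, 499–526.

Cai, T., W. Liu, and Y. Xia (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association 108*, 265–277.

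Calafiore, G. and M. C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming 102*, 25–46.

Chang, J., W. Zhou, W.-X. Zhou, and L. Wang (2017). Comparing large covariance matrices under weak conditions on the dependence structure and its application to gene clustering. *Biometrics 73*, 31–41.

Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields 162*, 47–70.

Chow, T. L. and J. L. Teugels (1978). The sum and the maximum of i.i.d. random variables. In *Proceedings of the Second Prague Symposium on Asymptotic Statistics*, 81–92.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics 44*, 907–927.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: facts and fiction. *Econometric Theory 21*, 21–59.

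Lopez, A. T. and V. Jog (2018). Generalization error bounds using Wasserstein distances. In *IEEE Information Theory Workshop*.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory 32*, 445–446.

Raginsky, M., A. Rakhlin, M. Tsao, Y. Wu, and A. Xu (2016). Information-theoretic analysis of stability and bias of learning algorithms. In *IEEE Information Theory Workshop*.

Russo, D. and J. Zou (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory 66*, 302–323.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Xue, K., L. Xue, and R. Zhang (2025). Inference on two-sample covariance difference for large-scale functional data. *Statistica Sinica*, preprint, doi:10.5705/ss.202025.0295.

Zrnic, T. and M. I. Jordan (2023). Post-selection inference via algorithmic stability. *The Annals of Statistics 51*, 1666–1691.
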